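\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{natbib}
\bibpunct[, ]{(}{)}{,}{a}{}{,}
\usepackage{tikz}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\clconv}{\operatorname{cl\,conv}}
\newcommand{\conv}{\operatorname{conv}}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{The Convex Hull for Fair Regression:\\ A Short Proof by Tangent Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the convex hull theorem behind the strong formulations of Deza, G\'omez and Atamt\"urk for fair regression. Given a point of the hull, we fill the auxiliary variables greedily from left to right and read off the nonlinear constraint from a tangent line of the loss. The argument uses only the continuity and the subgradients of a convex function of one variable. It treats the closed hull directly, with no elimination of variables, no compactness or recession argument, and no case distinction on the loss. It also yields a description of the hull by linear inequalities in the original variables.
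\end{abstract}

\section{Introduction}

A regression model satisfies demographic parity when the share of predictions above any threshold is the same for a protected group as for the whole population. Imposing this requirement on a grid of thresholds leads to a mixed-integer problem with one binary variable per observation and threshold, whose natural relaxation is weak.

\citet{deza2024} obtain a much stronger relaxation by convexifying the loss of an observation jointly with its threshold indicators. Their main theorem, Proposition~4 of their paper, says that this convexification is the best possible. Our purpose is to prove that theorem more simply. All references to their paper are to the arXiv version of December 2024.

\subsection{Problem Statement}

Let $\LL:\R\to\R$ be convex, let $b_1<\dots<b_\ell$ with $\ell\ge1$, and write $[\ell]=\{1,\dots,\ell\}$ and $\Delta_j=b_{j+1}-b_j$. A prediction $v$, its indicators $\bm z$ and its loss are modeled by
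\[
X=\big\{(v,\bm z,s)\in\R\times\{0,1\}^\ell\times\R:\ \LL(v)\le s,\ (v-b_j)z_j\ge0,\ (b_j-v)(1-z_j)\ge0,\ j\in[\ell]\big\}.
\]
Let $P$ be the set of $(v,\bm z,s)\in\R\times[0,1]^\ell\times\R$ for which there are $p_0,\dots,p_\ell\ge0$ with\footnote{\citet{deza2024} first display \eqref{eq:ext-b} for $j\in[\ell]$, although $b_{\ell+1}$ is undefined. We use the range $[\ell-1]$ of their Corollary~1 and of their proof.}
\begin{subequations}\label{eq:ext}
\begin{align}
&v=b_1-p_0+\sum_{j=1}^\ell p_j,\\
&\Delta_jz_{j+1}\le p_j\le\Delta_jz_j,\qquad j\in[\ell-1],\label{eq:ext-b}\\
&s\ge(1-z_1)\LL\Big(b_1-\frac{p_0}{1-z_1}\Big)
+\sum_{j=1}^{\ell-1}(z_j-z_{j+1})\LL\Big(b_j+\frac{p_j-\Delta_jz_{j+1}}{z_j-z_{j+1}}\Big)
+z_\ell\LL\Big(b_\ell+\frac{p_\ell}{z_\ell}\Big).\label{eq:ext-c}
\end{align}
\end{subequations}
As in their paper, a term $0\,\LL(b+q/0)$ stands for $\lim_{\eps\downarrow0}\eps\LL(b+q/\eps)$. The limit exists in $\R\cup\{+\infty\}$ because the difference quotients of $\LL$ are monotone, and it is zero when $q=0$. The theorem states that \eqref{eq:ext} is an extended formulation of the closed convex hull of $X$, that is, $\clconv(X)=P$.

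\subsection{Related work}

The closest work is the proof of \citet{deza2024}. It writes $X$ as a union of $\ell+1$ convex sets and transforms the system describing their convex combinations into \eqref{eq:ext}. This is the standard approach to unions of convex sets \citep{rockafellar1970,ceria1999}. We keep their decomposition of $X$, and our proof of the easier inclusion $P\subseteq\clconv(X)$ is the usual averaging argument with perturbed weights. The notation of \S\ref{sec:notation} is essentially the known correspondence between incremental and multiple-choice models; see \citet{trindade2022}.

Our proof of the other inclusion combines two familiar ideas. The first is the greedy rule for the continuous knapsack problem \citep{dantzig1957}. The second is to support all pieces of a disjunction with one common slope. It underlies the perspective cuts of \citet{frangioni2006}, and \citet{vielma2019} develops it for unions of convex sets with a common recession cone, a hypothesis that the pieces of $X$ need not satisfy. Finally, \citet{choi2025} describe in the original variables the hull of a rank-one quadratic with sign indicators, which covers the case $\ell=1$, $b_1=0$, $\LL(v)=v^2$.

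\subsection{Contributions and Outline}

\paragraph{Contributions}
The formulation and the theorem are due to \citet{deza2024}. Our contribution is the proof. It rests on one observation: the variables $p_j$ can be computed from $(v,\bm z)$ by a rule that ignores the loss, and for this choice \eqref{eq:ext-c} follows from linear inequalities that are plainly valid for $X$. Linear inequalities pass to the closed convex hull for free, so we never have to show that $P$ is convex or closed.

\paragraph{Outline}
The whole proof is in \S\ref{sec:hull}. In \S\ref{sec:comparisons} we compare it with the earlier arguments and extend it to losses that take the value $+\infty$.

\section{The closed convex hull of $X$}\label{sec:hull}

In \S\ref{sec:notation} we name the quantities that appear in \eqref{eq:ext}. In \S\ref{sec:cuts} we give the valid inequalities and deduce the theorem.

\subsection{Basic notation}\label{sec:notation}

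From now on $j$ ranges over $0,\dots,\ell$ unless stated otherwise. The thresholds divide the line into the intervals $I_0=(-\infty,b_1]$, $I_j=[b_j,b_{j+1}]$ for $j\in[\ell-1]$, and $I_\ell=[b_\ell,\infty)$. Let $\bm1_j\in\{0,1\}^\ell$ consist of $j$ ones followed by zeros. In $X$, the value $z_i=1$ requires $v\ge b_i$ and the value $z_i=0$ requires $v\le b_i$. Hence $X$ consists of the points $(v,\bm1_j,s)$ with $v\in I_j$ and $s\ge\LL(v)$.

Put $b_0=b_1$, $z_0=1$ and $z_{\ell+1}=0$. The $j$-th term of \eqref{eq:ext-c} is then $h_j=\alpha_j\LL(b_j+q_j/\alpha_j)$, where
\[
\alpha_j=z_j-z_{j+1},\qquad q_0=-p_0,\qquad q_j=p_j-\Delta_jz_{j+1}\ \ (j\in[\ell-1]),\qquad q_\ell=p_\ell .
\]
Telescoping gives $\sum_j\alpha_j=1$, $\sum_j\alpha_j\bm1_j=\bm z$ and $\sum_j\alpha_jb_j=b_1+\sum_{j=1}^{\ell-1}\Delta_jz_{j+1}$. Thus $(v,\bm z,s)\in P$ means that $\bm\alpha\ge\bm0$ and that some $\bm q$ satisfies
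\begin{equation}\label{eq:short}
q_j\in Q_j\ \text{ for all }j,\qquad v=\sum_j(\alpha_jb_j+q_j),\qquad s\ge\sum_jh_j,
\end{equation}
where $Q_0=(-\infty,0]$, $Q_j=[0,\alpha_j\Delta_j]$ for $j\in[\ell-1]$, and $Q_\ell=[0,\infty)$.

To treat zero and positive denominators alike, we add $\eps>0$ to them. If $\alpha_j\ge0$ and $q_j\in Q_j$, then
\begin{equation}\label{eq:limit}
x_j:=b_j+\frac{q_j}{\alpha_j+\eps}\in I_j,\qquad\text{and}\qquad(\alpha_j+\eps)\LL(x_j)\to h_j\ \text{ as }\eps\downarrow0 .
\end{equation}
The limit holds by definition if $\alpha_j=0$, and by the continuity of $\LL$ otherwise.

\subsection{Tangent cuts and the hull}\label{sec:cuts}

The inequalities we need support every piece of the loss with the same slope; see Figure~\ref{fig:cut}.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[yscale=0.65]
\draw[->] (0,0)--(10.2,0) node[right]{$v$};
\draw[thick,domain=0.3:9.7,smooth,variable=\x] plot ({\x},{0.08*(\x-4)*(\x-4)+1.2});
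\node[right] at (9.7,3.8){$\LL(v)$};
\draw[blue] (0.3,0.976)--(2,1.52) (2,0.42)--(4.5,1.22) (4.5,1.04)--(8,2.16) (8,2.48)--(9.7,3.024);
\draw[dashed] (2,0)--(2,1.52) (4.5,0)--(4.5,1.22) (8,0)--(8,2.48);
\draw[dotted] (6,0)--(6,1.52);
\foreach \x/\y in {2/1.52,4.5/1.22,6/1.52,8/2.48}{\node at (\x,\y){$\bullet$};}
\node[below] at (2,0){$c_0=b_1$};
\node[below] at (4.5,0){$c_1=b_2$};
\node[below] at (6,0){$c_2=t$};
\node[below] at (8,0){$c_3=b_3$};
\end{tikzpicture}
\caption{On each interval $I_j$, a line parallel to the tangent at $t$ supports the loss at the point $c_j$ nearest to $t$.}
\label{fig:cut}
\end{figure}

\begin{proposition}[Validity]\label{prop:valid}
Let $t\in\R$, let $g$ be a subgradient of $\LL$ at $t$, and let $c_j$ be the point of $I_j$ nearest to $t$. Every point of $\clconv(X)$ satisfies $\bm\alpha\ge\bm0$ and
\begin{equation}\label{eq:cut}
s\ \ge\ \sum_j\alpha_j\LL(c_j)+g\Big(v-\sum_j\alpha_jc_j\Big).
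\end{equation}
\end{proposition}

\begin{proof}
The inequalities are linear in $(v,\bm z,s)$, so it suffices to check them at a point $(v,\bm1_j,s)\in X$. There $\bm\alpha$ is the $j$-th unit vector, and \eqref{eq:cut} reads $s-gv\ge\LL(c_j)-gc_j$. This holds because the convex function $\LL(x)-gx$ is minimized over $\R$ at $t$, and hence over $I_j$ at $c_j$.
\end{proof}

\begin{proposition}[{\citealp[Proposition~4]{deza2024}}]\label{prop:hull}
$\clconv(X)=P$.
\end{proposition}

\begin{proof}
$\bullet$ \textbf{Inclusion $\clconv(X)\subseteq P$.} Let $(v,\bm z,s)$ satisfy the inequalities of Proposition~\ref{prop:valid}. Starting with $q_1=\dots=q_\ell=0$, raise $q_0$ through $Q_0$, then $q_1$ through $Q_1$, and so on. The sum $\sum_j(\alpha_jb_j+q_j)$ sweeps all of $\R$. Stop when it equals $v$, and let $q_k$ be the coordinate being raised.

Fix $\eps>0$ and apply \eqref{eq:cut} with $t=x_k\in I_k$. For $j<k$, both $c_j$ and $q_j$ are the right endpoints of their intervals; for $j>k$, both are the left endpoints. So for $j\ne k$ we have $q_j=\alpha_j(c_j-b_j)$ and $h_j=\alpha_j\LL(c_j)$, and therefore
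\[
v-\sum_j\alpha_jc_j=q_k-\alpha_k(x_k-b_k)=\eps(x_k-b_k).
\]
Since $g(x_k-b_k)\ge\LL(x_k)-\LL(b_k)$ by the subgradient inequality, \eqref{eq:cut} gives
\begin{equation}\label{eq:key}
s\ \ge\ \sum_{j\ne k}\alpha_j\LL(c_j)+(\alpha_k+\eps)\LL(x_k)-\eps\LL(b_k).
\end{equation}
By \eqref{eq:limit}, the right-hand side tends to $\sum_jh_j$ as $\eps\downarrow0$. Thus \eqref{eq:short} holds.

\smallskip
\noindent$\bullet$ \textbf{Inclusion $P\subseteq\clconv(X)$.} Suppose that $\bm\alpha\ge\bm0$ and \eqref{eq:short} hold. Every $h_j$ is then finite; put $\sigma=s-\sum_jh_j\ge0$. By \eqref{eq:limit}, the points $(x_j,\bm1_j,\LL(x_j)+\sigma)$ lie in $X$, and
\[
\sum_j\frac{\alpha_j+\eps}{1+(\ell+1)\eps}\,\big(x_j,\bm1_j,\LL(x_j)+\sigma\big)\ \to\ (v,\bm z,s)\qquad\text{as }\eps\downarrow0 .
\]
The left-hand side is a convex combination, so $(v,\bm z,s)\in\clconv(X)$.
\end{proof}

The first half of the proof used nothing about the point except the inequalities of Proposition~\ref{prop:valid}. We have therefore also proved the following.

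\begin{corollary}[Hull in the original variables]\label{cor:original}
A point $(v,\bm z,s)$ belongs to $\clconv(X)$ if and only if $1\ge z_1\ge\dots\ge z_\ell\ge0$ and \eqref{eq:cut} holds for all $t\in\R$ and $g\in\partial\LL(t)$.
\end{corollary}

\begin{remark}
If the greedy rule stops at an index with $\alpha_k>0$, no limit is needed. For $t=b_k+q_k/\alpha_k$ the last term of \eqref{eq:cut} vanishes, and what remains is exactly $s\ge\sum_jh_j$. This single cut then decides membership in the hull.
\end{remark}

\section{Comparisons and extensions}\label{sec:comparisons}

\subsection{Comparison with the literature}

\citet{deza2024} first verify $X\subseteq P$ by cases on the position of $v$. For the hull, they introduce a multiplier and a copy of $(v,s)$ for each piece of $X$, project out the multipliers and the copies of $s$, and make two changes of variables. That computation characterizes $\conv(X)$. Its last substitution cannot be reversed when $z_1=1$ or $z_\ell=0$, and the passage to the closure is left implicit.

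The distinction matters already for logistic regression. Take $\ell=1$, $b_1=0$ and $\LL(v)=\ln(1+e^{-v})$. The point $(v,z_1,s)=(1,0,\ln2)$ lies in $P$, with $p_0=0$ and $p_1=1$. It does not lie in $\conv(X)$, where $z_1=0$ forces $v\le0$.

A complete proof along that route must therefore show that such points are limits, as in our second inclusion, and also that $P$ is closed. The latter needs an argument, since $P$ is a projection and the linear constraints allow $p_0$ and $p_\ell$ to grow together. One can use the lower semicontinuity of perspective functions, a bound on the auxiliary variables, and compactness. Alternatively, one can appeal to the general theorem on closed convex hulls of unions \citep[Theorem~9.8]{rockafellar1970}. That theorem rests on the theory of recession cones, and its hypothesis fails for affine losses, which must then be handled separately.

In \S\ref{sec:cuts}, inequality \eqref{eq:cut} and the greedy rule replace all three steps: the case analysis, the elimination of variables, and the proof of closedness. Neither the convexity nor the semicontinuity of perspective functions is used.

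\subsection{Extensions}

\citet{deza2024} work with real-valued losses, but their validity statement asks only for finiteness at the thresholds. Because the greedy rule ignores the loss, our proof carries over to closed losses of this kind.

\begin{corollary}
Proposition~\ref{prop:hull} holds for every lower semicontinuous convex function $\LL:\R\to\R\cup\{+\infty\}$ that is finite at $b_1,\dots,b_\ell$.
\end{corollary}

\begin{proof}
The limit \eqref{eq:limit} still holds. For $\alpha_j>0$ it follows from lower semicontinuity and the convexity bound $(\alpha_j+\eps)\LL(x_j)\le h_j+\eps\LL(b_j)$. The proof of $P\subseteq\clconv(X)$ is thus unchanged, as a finite $h_j$ makes $\LL(x_j)$ finite for small $\eps$.

For the other inclusion, recall that the Moreau envelopes $\LL_n(x)=\min_y\{\LL(y)+n(x-y)^2\}$ are real-valued and convex, and increase pointwise to $\LL$ \citep[Theorems~1.25 and~2.26]{rockafellar1998}. A point of $\clconv(X)$ lies in the corresponding hull for each $\LL_n$, so it satisfies \eqref{eq:key} with $\LL_n$ in place of $\LL$. The quantities $\bm q$, $k$, $c_j$ and $x_k$ do not depend on $n$. Letting $n\to\infty$ and then $\eps\downarrow0$ gives \eqref{eq:short}.
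\end{proof}

\section{Conclusion}

The pieces of $X$ are arcs of a single convex function, so their slopes are ordered from left to right. This is why a greedy choice of the auxiliary variables is optimal for every loss, and why a tangent line certifies it. The observation gives an elementary proof of the hull theorem of \citet{deza2024}, closure included, together with a description of the hull that needs no auxiliary variables.

\end{document}
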